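# The Optimal Robustness of Removal-Based Feature Attributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Removal-based feature attributions, such as Shapley values, summarize a model's predictions on all subsets of its $d$ features. Known robustness guarantees concern particular linear summaries. We determine the best robustness that *any* summary can have under the standard axioms. We measure change in the $\ell_1$ norm, which is equivalent to the largest change in the credit given to a group of features. When predictions lie in $[0,1]$ and move by at most $\varepsilon$, every linear method can move by $\Omega(\varepsilon\sqrt d)$. We construct a nonlinear method that satisfies the Shapley value's boundedness, symmetry and efficiency axioms and moves by $O(\min\{1,\sqrt{\varepsilon\log d}\})$. Without efficiency, we obtain the dimension-free bound $12\sqrt\varepsilon$. Both rates are optimal up to absolute constants for all $\varepsilon\ge d^{-0.9}$. Finally, withstanding perturbations of size $\varepsilon$ requires $\exp(\Omega(\varepsilon^2d))$ model evaluations, and on monotone games this exponent is optimal up to logarithmic factors.

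## 1 Introduction

Feature attributions divide a model's prediction among its inputs. Many widely used methods, including SHAP [15], do so by removing features and summarizing how the prediction responds [5]. The scores are read as shares of a total, and are often added up over an image region, a gene pathway or a set of protected attributes. Such conclusions should survive small changes to the input or model, but often they do not [6, 21].

As an example, suppose that $d$ features each contribute $1/d$ to a prediction. Changing the model by $O(d^{-1/2})$ can change the Shapley values by as much as their entire size. A Euclidean error bound hides this, because the whole attribution vector has Euclidean norm $d^{-1/2}$. The failure could come from the Shapley value in particular, or from the axioms that motivate it. We therefore ask: *How robust can a meaningful feature attribution be?* We find that the polynomial dependence on dimension is caused by linearity. Efficiency costs only a logarithmic factor, and the other axioms impose no dependence on dimension.

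**Related work.** The closest work is by Lin, Covert and Lee [13], who extend the analysis of Khan et al. [10]. They reduce input and model perturbations to a uniform perturbation of the subset predictions, and bound the Euclidean change in attributions by $2\varepsilon\sqrt d$. They also identify the summaries of smallest spectral norm under boundedness, symmetry and efficiency (see also [24, 25]), and they leave other $\ell_p$ norms to future work. These guarantees concern linear summaries. Nonlinear rules based on the least core [16] have been proposed for attribution [12], but we know of no guarantee of the present kind for them. Kumabe and Yoshida [11] obtain $\ell_1$-stable allocations for matching and spanning tree games under changes to edge weights. We allow arbitrary games and perturb every prediction.

Several of our ideas have precedents. Lindenstrauss [14] showed that nonlinear retractions onto bounded sets can be uniformly continuous where no bounded linear projection exists. Our first construction passes through a Hilbert space and returns by a quadratic map, as do the Mazur map and Naor's de-Höldering factorization [18]. Our second borrows from the description of channel capacity as a Kullback–Leibler radius [9]. The logarithmic obstruction is related to pathological submeasures [7] and to obstructions for maps between the spheres of $\ell_\infty^d$ and $\ell_1^d$ [1, 3]. The query lower bound uses the standard device of hiding a random set [4, 8].

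**Contribution.** We characterize the optimal robustness of removal-based attributions without assuming linearity. (1) We construct a bounded, symmetric and efficient summary that withstands perturbations of order $1/\log d$, whereas every linear summary fails at order $d^{-1/2}$. (2) We construct a bounded and symmetric summary whose robustness does not depend on $d$. (3) We prove matching lower bounds against all summaries. (4) We quantify how many model evaluations this robustness costs.

## 2 Background

This section fixes notation and states the problem.

### 2.1 Notation

Let $d\ge2$ and $[d]=\{1,\dots,d\}$. For $y\in\mathbb R^d$ and $T\subseteq[d]$, write $y(T)=\sum_{i\in T}y_i$. Inequalities, minima $\wedge$, maxima $\vee$, and the parts $y_+=y\vee0$ and $y_-=(-y)_+$ are taken coordinatewise. For $a\le b$, let $\operatorname{clip}(y;a,b)=(y\vee a)\wedge b$. Logarithms are natural unless a base is shown. The letters $c$ and $C$, with or without subscripts, denote positive absolute constants.

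### 2.2 Removal-based feature attributions

**Feature removal.** A model $f$ and an input $x$ define a *game* $v=(v_S)_{S\subseteq[d]}$. Here $v_S$ is the mean prediction when the features outside $S$ are set to a baseline, or are drawn from their marginal or conditional distribution.

We use the following result of [13, Lemmas 1, 3, 5 and 6]. Suppose that $|f|,|f'|\le B$ and that $f$ is $L$-Lipschitz. For $x,x'$ in the support $\mathcal X$ of the data, the games $v$ of $(f,x)$ and $v'$ of $(f',x')$ satisfy

$$\|v-v'\|_\infty\le L'\|x-x'\|_2+\|f-f'\|.\tag{1}$$

For baseline or marginal removal, $L'=L$ and $\|f-f'\|$ is the supremum norm on $\mathbb R^d$. For conditional removal, the supremum is over $\mathcal X$ and $L'=L+2BM$, provided that every conditional distribution is $M$-Lipschitz in total variation as a function of the observed features.

After rescaling, we work with games in $\mathcal V=[0,1]^{2^d}$. A game is *monotone* if $v_S\le v_T$ whenever $S\subseteq T$.

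**Summary technique.** A summary technique is any map $\Phi:\mathcal V\to\mathbb R^d$. Define

$$\ell_i(v)=\min_{S\not\ni i}(v_{S\cup\{i\}}-v_S),\qquad u_i(v)=\max_{S\not\ni i}(v_{S\cup\{i\}}-v_S),\qquad \rho(v)=v_{[d]}-v_\emptyset .$$

We omit $v$ when it is clear, and consider the three axioms used in [13].

**Definition 1.** A summary technique has each of the following properties if the stated condition holds for every $v\in\mathcal V$.

- (Boundedness) $\ell(v)\le\Phi(v)\le u(v)$.
- (Symmetry) $\Phi_i(v)=\Phi_j(v)$ whenever exchanging $i$ and $j$ leaves $v$ unchanged.
- (Efficiency) $\sum_i\Phi_i(v)=\rho(v)$.

Boundedness gives zero credit to unused features, exact credit to features that act additively, and nonnegative credit in monotone games. The Shapley value is the only *linear* technique with all three properties [17].

### 2.3 Problem formulation

By (1), both input and model perturbations are controlled by the *modulus*

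$$\omega_\Phi(\varepsilon)=\sup\big\{\|\Phi(v)-\Phi(v')\|_1:\ v,v'\in\mathcal V,\ \|v-v'\|_\infty\le\varepsilon\big\},\qquad0<\varepsilon\le1.$$

We have $\max_T|y(T)|\le\|y\|_1\le2\max_T|y(T)|$. Up to a factor of two, the modulus is therefore the largest possible change in the credit of a group of features. Our goal is to find the smallest modulus that the axioms allow.

## 3 Preliminary results

We first show that linear techniques are not robust, and then develop two nonlinear ones. All proofs appear in the appendices.

### 3.1 Linear summary techniques

**Proposition 1.** *Every linear technique with **boundedness** has $\omega_\Phi(\varepsilon)\ge\varepsilon\sqrt{d/2}$. The Shapley value has $\omega_\Phi(\varepsilon)\le\pi\varepsilon\sqrt d$.*

The lower bound covers leave-one-out, Banzhaf values and all other probabilistic values. The upper bound is a routine calculation, included for comparison.

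### 3.2 Approximate bounds on marginal contributions

The constraints $\ell\le\Phi\le u$ are themselves unstable, since a perturbation of size $\varepsilon$ can move $\ell$ and $u$ by order $\varepsilon d$ in $\ell_1$. We replace them by a larger family of constraints, each with a stable measure of how nearly it holds.

**Definition 2.** A *claim* is a pair $\beta=(a,b)$ of vectors in $[-1,1]^d$, read as lower and upper bounds on marginal contributions. We do not require $a\le b$. Its *error* is $e_v(\beta)=e_v^-(a)+e_v^+(b)$, where

$$e_v^-(a)=\max_{S\cap T=\emptyset}\big[a(T)-v_{S\cup T}+v_S\big],\qquad e_v^+(b)=\max_{S\cap T=\emptyset}\big[v_{S\cup T}-v_S-b(T)\big].$$

The *violation* of $\beta$ by a candidate attribution $y\in\mathbb R^d$ is

$$V_v(y;\beta)=\|(a-y)_+\|_1+\|(y-b)_+\|_1+|\rho(v)-y([d])|.$$

Errors are nonnegative, because $T=\emptyset$ is allowed. They change little under perturbations, and the true bounds can be added to any claim for free.

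**Lemma 1.** *For all games and claims:*

1. *$|e_v^\pm-e_{v'}^\pm|\le2\|v-v'\|_\infty$.*
2. *$e_v^+(b\wedge u)=e_v^+(b)$ and $e_v^-(a\vee\ell)=e_v^-(a)$.*
3. *$e_v^+(b\vee\ell)\le e_v^+(b)-\|(\ell-b)_+\|_1$ and $e_v^-(a\wedge u)\le e_v^-(a)-\|(a-u)_+\|_1$.*
4. *$\|b_-\|_1\le1+e_v^+(b)$ and $\|a_+\|_1\le1+e_v^-(a)$.*

A claim with small error can also be nearly satisfied together with efficiency.

**Lemma 2.** *For every $y$ and $\beta$, there is $y'$ with $\|y'-y\|_1\le2V_v(y;\beta)$ and $V_v(y';\beta)\le e_v(\beta)$.*

### 3.3 Two nonlinear summary techniques

Both techniques minimize a convex objective in which an adversary chooses claims and pays for their errors.

**A dimension-free technique.** Give $[d]\times[0,1]$ the product of counting and Lebesgue measure. Encode $a\in[-1,1]^d$ by the function $\kappa_a(i,t)=\operatorname{sign}(a_i)\,\mathbb I\{t<|a_i|\}$. For measurable $F:[d]\times[0,1]\to[-1,1]$, set

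$$G_v(F)=\tfrac12\|F\|_2^2+\max_a\big[\|(\kappa_a-F)_+\|_1-e_v^-(a)\big]+\max_b\big[\|(F-\kappa_b)_+\|_1-e_v^+(b)\big].\tag{2}$$

**Lemma 3.** *$G_v$ has a unique minimizer $F_v$. It satisfies $\kappa_\ell\le F_v\le\kappa_u$ and $\|F_v\|_2\le2$. Moreover, $\|F_v-F_{v'}\|_2^2\le8\|v-v'\|_\infty$.*

We define

$$\Phi^{\rm bd}_i(v)=\int_0^1F_v(i,t)\,|F_v(i,t)|\,dt.$$

**An efficient technique.** Let $J=\lceil\log_4(2d)\rceil$ and $\lambda=2\log(4d)$. Let $\mathcal Q$ be the set of probability vectors on $2d$ points with all entries at least $1/(4d)$, and let $\nu\in\mathcal Q$ be uniform. The map $(Uq)_i=2(q_i-q_{d+i})$ sends $\mathcal Q$ onto the unit ball of $\ell_1^d$. A tuple $q=(q^1,\dots,q^J)\in\mathcal Q^J$ encodes successively refined attributions

$$y^j(q)=48\sum_{k\le j}4^{-k}\,Uq^k.$$

A *chain* is a sequence $\beta=(\beta^1,\dots,\beta^J)$ of successively weaker claims, meaning that $a^1\ge\dots\ge a^J$ and $b^1\le\dots\le b^J$. For $p,q\in\mathcal Q^J$, define

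$$\operatorname{cost}_v(q;p,\beta)=\sum_{j=1}^J2^{-j}\Big[V_v\big(y^j(q);\beta^j\big)+\frac{4^{-j}}\lambda\Big(\mathrm{KL}(q^j\|p^j)+\mathrm{KL}(q^j\|\nu)\Big)\Big],$$

$$H_v(p)=\max_{\text{chains }\beta}\Big[\min_{q\in\mathcal Q^J}\operatorname{cost}_v(q;p,\beta)-6\sum_{j=1}^J2^{-j}e_v(\beta^j)\Big].\tag{3}$$

We call the minimizing $q$ the *response* to $\beta$ at $p$. It is unique by strict convexity. The levels are arranged so that each refinement repairs most of the violation left by the previous one.

**Lemma 4.** *If $\beta$ attains the maximum in (3) and $q$ is the response to it, then $V_v(y^J(q);\beta^J)\le3/d$.*

The two divergences have different roles. The first forces the minimizer of $H_v$ to be an average of responses, so that it inherits their small violation. The second makes $H_v$ grow quadratically around that minimizer.

**Lemma 5.** *$H_v$ has a unique minimizer $p_v$. It satisfies $V_v\big(y^J(p_v);(\ell,u)\big)\le3/d$, and for all $p\in\mathcal Q^J$,*

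$$H_v(p)\ge H_v(p_v)+\frac1{4\lambda}\sum_{j=1}^J8^{-j}\|p^j-p_v^j\|_1^2.\tag{4}$$

We remove the remaining violation by setting

$$\Phi^{\rm eff}(v)=\operatorname{clip}\big(y^J(p_v)+\theta\mathbf 1;\ \ell,u\big),$$

where $\theta\in\mathbb R$ makes the entries sum to $\rho$. Such a $\theta$ exists because $\ell([d])\le\rho\le u([d])$. The resulting vector is unique because every entry is nondecreasing in $\theta$.

## 4 Optimal attribution robustness: main results

Our first result gives the robustness of the two techniques. Neither needs to know the size of the perturbation.

**Theorem 1.** *For all $d\ge2$ and $0<\varepsilon\le1$:*

*(a) $\Phi^{\rm bd}$ satisfies **boundedness** and **symmetry**, and its modulus is at most $12\sqrt\varepsilon$.*

*(b) $\Phi^{\rm eff}$ satisfies **boundedness**, **symmetry** and **efficiency**, and its modulus is at most $C\min\{1,\sqrt{\varepsilon\log d}\}$.*

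For a model with $|f|\le B$, set $\phi(f,x)=2B\,\Phi\big((v+B)/(2B)\big)$. Substituting (1) into Theorem 1 gives a guarantee for complete attribution methods.

**Corollary 1.** *Under the assumptions of (1), for baseline, marginal or conditional removal,*

$$\|\phi(f,x)-\phi(f',x')\|_1\le h\,\sqrt{B\big(L'\|x-x'\|_2+\|f-f'\|\big)},$$

*where $h=17$ for $\Phi^{\rm bd}$ and $h=C\sqrt{\log d}$ for $\Phi^{\rm eff}$.*

Our second result shows that the rates in Theorem 1 cannot be improved. It does not assume symmetry or continuity, and it covers techniques designed for a single value of $\varepsilon$.

**Theorem 2.** *Let $\Phi$ be any summary technique with **boundedness**.*

*(a) For all $0<\varepsilon\le1$, we have $\omega_\Phi(\varepsilon)\ge c\min\{\sqrt\varepsilon,\ \varepsilon\sqrt{d/\log d}\}$.*

*(b) If $\Phi$ also satisfies **efficiency**, then $\omega_\Phi(\varepsilon)\ge c\min\{1,\sqrt{\varepsilon\log d}\}$ for all $d^{-0.9}\le\varepsilon\le1$.*

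These lower bounds are realized by model perturbations. Extend each game multilinearly to $[0,1]^d$, clip inputs to this cube, and use the input $\mathbf 1$ with baseline $0$. Two games then give two models at the same supremum distance.

Table 1 collects the results. For $\varepsilon<d^{-0.9}$, Proposition 1 and Theorems 1 and 2 still determine the optimal modulus within a factor of $O(\sqrt{\log d})$.

**Table 1.** Optimal robustness for $d^{-0.9}\le\varepsilon\le1$. Requiring symmetry changes no entry.

| Required properties | Smallest modulus | Modulus can tend to zero exactly when |
|---|---|---|
| Boundedness and linearity, with or without efficiency | $\Theta(\varepsilon\sqrt d)$ | $\varepsilon=o(d^{-1/2})$ |
| Boundedness and efficiency | $\Theta(\min\{1,\sqrt{\varepsilon\log d}\})$ | $\varepsilon=o(1/\log d)$ |
| Boundedness | $\Theta(\sqrt\varepsilon)$ | $\varepsilon=o(1)$ |

Our last result concerns model evaluations. We say that $\Phi$ is *$\varepsilon$-stable on monotone games* if $\|\Phi(v)-\Phi(v')\|_1\le1/4$ for all monotone $v,v'\in\mathcal V$ with $\|v-v'\|_\infty\le\varepsilon$. A randomized adaptive algorithm *estimates $\Phi$ with $K$ queries* if, for every $v\in\mathcal V$, it reads at most $K$ entries of $v$ and returns $\Phi(v)$ within $\ell_1$ distance $1/10$ with probability at least $2/3$.

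**Theorem 3.** *(a) If $\Phi$ satisfies **boundedness** and is $\varepsilon$-stable on monotone games, then estimating it requires at least $\frac16\exp(2\varepsilon^2d)$ queries.*

*(b) For every $\varepsilon\le c/\log d$, there is a technique with **boundedness**, **symmetry** and **efficiency** that is $\varepsilon$-stable on monotone games and can be estimated with $(d/\varepsilon)^C\exp(C\varepsilon^2d\log^2d)$ queries.*

## 5 Discussion

The results assign a cost to each axiom. Linearity limits the tolerable perturbation to order $d^{-1/2}$, and efficiency limits it to order $1/\log d$. The square root in Theorem 1 is also necessary: by Theorem 2(a), every bounded technique has Lipschitz constant $\Omega(\sqrt{d/\log d})$ from $\ell_\infty$ to $\ell_1$. A comparison of Lipschitz constants would therefore miss the advantage of nonlinear techniques.

One consequence concerns the auditing of groups. Suppose that a game is within $\varepsilon$ of a game that ignores a group of features. Then $\Phi^{\rm eff}$ gives that group a total absolute credit of $O(\sqrt{\varepsilon\log d})$, however large the group is.

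Theorem 3 also supports current practice. With polynomially many black-box evaluations, no bounded technique can withstand perturbations beyond order $\sqrt{(\log d)/d}$. This is only a $\sqrt{\log d}$ factor better than the Shapley value. A larger improvement requires superpolynomially many evaluations or knowledge of the model's structure.

The analysis has several limitations. Our techniques establish what is achievable, but they use all $2^d$ predictions, and we give no running-time guarantee or experiments. The constant in Theorem 1(b) is large and has not been optimized. The matching lower bounds concern model perturbations, and a better rate may be possible under Euclidean input perturbations alone. Finally, we do not know whether the query bound in Theorem 3(b) can be achieved with stability on all games.

## A Proofs: linear summary techniques

We use Khinchin's inequality [22]: a sum of $n$ independent uniform signs has mean absolute value at least $\sqrt{n/2}$.

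**Proof of Proposition 1.** A linear bounded technique vanishes on constant games. By shifting and scaling, its linear extension satisfies boundedness on all of $\mathbb R^{2^d}$. It is therefore a probabilistic value [17, Theorem 1]: for each $i$, there is a distribution over sets $S\not\ni i$ such that $\Phi_i(g)=\mathbb E_S[g_{S\cup\{i\}}-g_S]$.

Let $\sigma\in\{\pm1\}^d$ be uniform, and set $g_S=\sqrt{|S|/d}\,\operatorname{sign}\sigma(S)$. If $i\notin S$, then $\mathbb E[\sigma_ig_S]=0$. If $i\in S$, symmetry gives

$$\mathbb E[\sigma_ig_S]=\sqrt{|S|/d}\;\frac{\mathbb E|\sigma(S)|}{|S|}\ge\frac1{\sqrt{2d}}.$$

Hence $\mathbb E\|\Phi(g)\|_1\ge\sum_i\mathbb E[\sigma_i\Phi_i(g)]\ge\sqrt{d/2}$. For a suitable $\sigma$, the games $(1\pm\varepsilon g)/2$ prove the lower bound.

For the upper bound, let $X$ contain each feature independently with probability $t$. Owen's formula [19] expresses the Shapley value as

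$$\Phi_i(g)=\int_0^1\frac{\mathbb E\big[g_X(\mathbb I\{i\in X\}-t)\big]}{t(1-t)}\,dt.$$

By Bessel's inequality, the vector of integrands has Euclidean norm at most $\|g\|_\infty/\sqrt{t(1-t)}$. Integrating and using $\|\cdot\|_1\le\sqrt d\,\|\cdot\|_2$ finishes the proof. ∎

## B Proofs: approximate bounds on marginal contributions

**Proof of Lemma 1.** Since $e_v^-(a)=e^+_{1-v}(-a)$, it suffices to treat $e^+$. Part 1 is immediate.

For part 2, fix disjoint $S,T$ and let $T_1=\{i\in T:b_i\le u_i\}$. Add $T_1$ to $S$, and then add the remaining elements of $T$ one at a time. This gives

$$v_{S\cup T}-v_S\le b(T_1)+e_v^+(b)+u(T\setminus T_1)=(b\wedge u)(T)+e_v^+(b).$$

Thus $e_v^+(b\wedge u)\le e_v^+(b)$. The reverse inequality holds because $b\wedge u\le b$.

For part 3, let $W=\{i:b_i<\ell_i\}$. Given disjoint $S,T$, the sets $S'=S\setminus W$ and $T'=T\cup W$ are also disjoint. We have

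$$v_{S'\cup T'}-v_{S\cup T}\ge\ell\big(W\setminus(S\cup T)\big),\qquad v_S-v_{S'}\ge\ell(W\cap S).$$

Therefore

$$e_v^+(b)\ge v_{S\cup T}-v_S+\ell(W\setminus T)-b(T\cup W)=v_{S\cup T}-v_S-(b\vee\ell)(T)+\ell(W)-b(W).$$

Maximizing over $S,T$ proves part 3. For part 4, take $S=\emptyset$ and $T=\{i:b_i<0\}$. ∎

**Proof of Lemma 2.** Consider the box $I=[a\wedge b,\ a\vee b]$, and let $\gamma=\|(a-b)_+\|_1$. Checking each coordinate gives

$$V_v(y;\beta)=\gamma+\operatorname{dist}_1(y,I)+|\rho-y([d])|.$$

First clip $y$ to $I$. Then move in a straight line toward the upper corner of $I$ if the sum is below $\rho$, and toward the lower corner if it is above. Stop on reaching either the sum $\rho$ or the corner, and call the result $y'$. The total distance moved is at most $2\operatorname{dist}_1(y,I)+|\rho-y([d])|\le2V_v(y;\beta)$. There are three cases.

- If $y'([d])=\rho$, then $V_v(y';\beta)=\gamma$. Taking $S=\emptyset$ and $T=\{i:a_i>b_i\}$ in both errors shows that $\gamma\le e_v(\beta)$.
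- If we stop at the upper corner, then $y'([d])=b([d])+\gamma\le\rho$. Hence $V_v(y';\beta)=\rho-b([d])\le e_v^+(b)$.
- If we stop at the lower corner, then likewise $V_v(y';\beta)=a([d])-\rho\le e_v^-(a)$. ∎

## C Proofs: two nonlinear summary techniques

**Proof of Lemma 3.** The objective $G_v$ is continuous and $1$-strongly convex on a closed convex subset of $L^2$. It therefore has a unique minimizer, and

$$G_v(F)\ge G_v(F_v)+\tfrac12\|F-F_v\|_2^2.$$

Apply this with $F=F_{v'}$, and add the same inequality with $v$ and $v'$ exchanged. Lemma 1(1) gives $|G_v-G_{v'}|\le4\|v-v'\|_\infty$, so $\|F_v-F_{v'}\|_2^2\le8\|v-v'\|_\infty$.

Both maxima in (2) are nonnegative, because the claim $(-\mathbf 1,\mathbf 1)$ has zero error. Lemma 1(4) gives $G_v(0)\le2$. Hence $\|F_v\|_2\le2$.

It remains to prove the pointwise bounds. The map $a\mapsto\kappa_a$ preserves order and $\ell_1$ distances. By Lemma 1(2) and 1(3), replacing $b$ by $b\wedge u$, and then by $(b\wedge u)\vee\ell$, cannot decrease its bracket in (2). The same reasoning applies to $a$. Both maxima may thus be restricted to $a,b\in[\ell,u]$.

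Let $\tilde F=\operatorname{clip}(F;\kappa_\ell,\kappa_u)$. For $a,b\in[\ell,u]$, we have pointwise

$$(\tilde F-\kappa_b)_+=(F-\kappa_b)_+-(F-\kappa_u)_+,\qquad(\kappa_a-\tilde F)_+=(\kappa_a-F)_+-(\kappa_\ell-F)_+.$$

Clipping therefore lowers the sum of the two maxima by exactly $\|F-\tilde F\|_1$. It raises $\frac12\|F\|_2^2$ by at most this amount, since $|F|,|\tilde F|\le1$. Thus $G_v(\tilde F)\le G_v(F)$, and uniqueness gives $\tilde F_v=F_v$. ∎

For the next two proofs, write $D(p,\beta)=\min_q\operatorname{cost}_v(q;p,\beta)$. The definition of $\mathcal Q$ ensures that

$$0\le\mathrm{KL}(q^j\|p^j)+\mathrm{KL}(q^j\|\nu)\le\lambda.\tag{5}$$

**Proof of Lemma 4.** Fix $p$. For any chain $\beta$, abbreviate $e_j=e_v(\beta^j)$ and $V_j(q)=V_v(y^j(q);\beta^j)$. Call the sum of the terms with index at least $j$ in the cost its *$j$-tail*. The other terms depend only on $q^1,\dots,q^{j-1}$.

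*Step 1. Suppose that $j=1$ or $V_{j-1}(q)\le6\cdot4^{-(j-1)}$. Then $q^j,\dots,q^J$ can be replaced so that the $j$-tail is at most*

$$2^{1-j}\big(4^{-j}+2e_j\big).\tag{6}$$

Write $y^0=0$. We first find $y$ with $\|y-y^{j-1}(q)\|_1\le48\cdot4^{-j}$ and $V_v(y;\beta^j)\le2e_j$.

If $j>1$, then $V_v(y^{j-1}(q);\beta^j)\le V_{j-1}(q)\le24\cdot4^{-j}$, because $\beta^j$ is weaker than $\beta^{j-1}$. Lemma 2 supplies $y$.

If $j=1$, Lemma 1(4) gives $V_v(0;\beta^1)\le3+e_1$. Apply Lemma 2 at $0$ to obtain $y'$, and put $y=ty'$ with $t=3/(3+e_1)$. Then $\|y\|_1\le6$, and convexity gives $V_v(y;\beta^1)\le(1-t)(3+e_1)+te_1\le2e_1$.

Since $U$ maps $\mathcal Q$ onto the unit ball, we can choose $q^j$ so that $y^j(q)=y$. Set $q^k=\nu$ for $k>j$, so that $y^k(q)=y$ as well. Later claims are weaker, and hence $V_k(q)\le2e_j$ for all $k\ge j$. Summing and using (5) proves (6).

*Step 2. If $e_k\le4^{-k}$ for all $k\le j$, then the response $q$ to $\beta$ satisfies $V_j(q)\le6\cdot4^{-j}$.*

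We use induction on $j$. The hypothesis of Step 1 holds, so optimality of $q$ bounds its $j$-tail by (6). The tail is at least $2^{-j}V_j(q)$. Therefore $V_j(q)\le2(4^{-j}+2e_j)\le6\cdot4^{-j}$.

*Step 3. If $\beta$ attains the maximum in (3), then $e_j\le4^{-j}$ for all $j$.*

Suppose that this holds for all indices below $j$. Form a chain $\beta'$ by replacing $\beta^j,\dots,\beta^J$ with $(-\mathbf 1,\mathbf 1)$, which has zero error. Let $q'$ be the response to $\beta'$.

The two chains agree below $j$. Step 2, applied to $\beta'$, shows that $q'$ satisfies the hypothesis of Step 1 for $\beta$. Keep its first $j-1$ entries and replace the others as in Step 1. Since all terms of the cost are nonnegative, this gives

$$D(p,\beta)\le D(p,\beta')+2^{1-j}(4^{-j}+2e_j).$$

On the other hand, maximality of $\beta$ gives $D(p,\beta)-D(p,\beta')\ge6\cdot2^{-j}e_j$. Hence $6e_j\le2\cdot4^{-j}+4e_j$, which completes the induction.

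Steps 2 and 3 now give $V_J(q)\le6\cdot4^{-J}\le3/d$. ∎

**Proof of Lemma 5.** Let $g(p,\beta)$ denote the bracket in (3). It is continuous by compactness. It is convex in $p$, because the cost is jointly convex in $(p,q)$.

Call a chain *tight* if $a^j\ge\ell$ and $b^j\le u$ for all $j$. Replacing every $(a^j,b^j)$ by $(a^j\vee\ell,\ b^j\wedge u)$ turns any chain into a tight chain. This leaves the errors unchanged by Lemma 1(2), and it cannot decrease $D$. The maximum in (3) may therefore be taken over the compact set of tight chains.

Let $p_*$ be any minimizer of $H_v$. The minimax theorem for continuous convex–concave functions on compact convex sets [20] gives a probability measure on tight chains such that

$$\min_p\mathbb E_\beta\,g(p,\beta)=H_v(p_*).$$

Since $g(p_*,\beta)\le H_v(p_*)$, almost every $\beta$ attains the maximum in (3) at $p_*$. It also follows that $p_*$ minimizes $\mathbb E_\beta D(p,\beta)$. Let $q_\beta$ be the response to $\beta$ at $p_*$. By uniqueness, it depends continuously on $\beta$. Put $\gamma_j=8^{-j}/\lambda$.

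*The minimizer is the average response.* Let $\bar q=\mathbb E\,q_\beta\in\mathcal Q^J$. For each $j$,

$$\mathbb E\,\mathrm{KL}(q_\beta^j\|\bar q^j)=\mathbb E\,\mathrm{KL}(q_\beta^j\|p_*^j)-\mathrm{KL}(\bar q^j\|p_*^j).$$

Using $q_\beta$ as a candidate in the definition of $D(\bar q,\beta)$ gives

$$\mathbb E\,D(\bar q,\beta)\le\mathbb E\,D(p_*,\beta)-\sum_j\gamma_j\mathrm{KL}(\bar q^j\|p_*^j).$$

Minimality forces $\bar q=p_*$. The map $y^J$ is linear and the violation is convex in $y$. Tightness and Lemma 4 therefore give

$$V_v\big(y^J(p_*);(\ell,u)\big)\le\mathbb E\,V_v\big(y^J(q_\beta);\beta^J\big)\le3/d.$$

*Quadratic growth.* As a function of $q$, the cost is a convex function plus $2\sum_j\gamma_j\sum_kq_k^j\log q_k^j$. First-order optimality of $q_\beta$ thus gives the three-point inequality [2]:

$$\operatorname{cost}_v(q;p_*,\beta)\ge D(p_*,\beta)+2\sum_j\gamma_j\mathrm{KL}(q^j\|q_\beta^j)\qquad\text{for all }q\in\mathcal Q^J.$$

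Fix $p$, and let $r^j=\sqrt{p^j/p_*^j}$ coordinatewise. Replacing $p_*$ by $p$ adds $-2\sum_j\gamma_j\langle q^j,\log r^j\rangle$ to the cost. By Jensen's inequality,

$$\mathrm{KL}(q^j\|q_\beta^j)-\langle q^j,\log r^j\rangle\ge-\log\langle q_\beta^j,r^j\rangle\ge1-\langle q_\beta^j,r^j\rangle.$$

Minimizing over $q$ yields

$$D(p,\beta)\ge D(p_*,\beta)+2\sum_j\gamma_j\big(1-\langle q_\beta^j,r^j\rangle\big).$$

Now average over $\beta$ and use $\mathbb E\,q_\beta=p_*$. We obtain

$$H_v(p)-H_v(p_*)\ge2\sum_j\gamma_j\Big(1-\sum_k\sqrt{p_k^jp_{*,k}^j}\Big)=\sum_j\gamma_j\Big\|\sqrt{p^j}-\sqrt{p_*^j}\Big\|_2^2.$$

For probability vectors $\mu,\mu'$, Cauchy–Schwarz gives $\|\mu-\mu'\|_1\le2\|\sqrt\mu-\sqrt{\mu'}\|_2$. This proves (4), which also implies uniqueness. ∎

## D Proofs: main results

### D.1 Upper bounds

**Proof of Theorem 1.** Both constructions commute with permutations of the features, because their minimizers are unique. This gives symmetry. Now let $\|v-v'\|_\infty\le\varepsilon$.

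(a) The function $s\mapsto s|s|$ is increasing, and $\int_0^1\kappa_a(i,t)|\kappa_a(i,t)|\,dt=a_i$. Boundedness therefore follows from Lemma 3. We also have $\big|s|s|-t|t|\big|\le|s-t|(|s|+|t|)$. Cauchy–Schwarz and Lemma 3 give

$$\|\Phi^{\rm bd}(v)-\Phi^{\rm bd}(v')\|_1\le\|F_v-F_{v'}\|_2\big(\|F_v\|_2+\|F_{v'}\|_2\big)\le4\sqrt{8\varepsilon}\le12\sqrt\varepsilon.$$

(b) Boundedness and efficiency hold by construction. The objective $H_v$ depends on $v$ only through $\rho$ and the errors. These change by at most $2\varepsilon$ and $4\varepsilon$ respectively, so $|H_v-H_{v'}|\le26\varepsilon$. Adding (4) for $v$ at $p_{v'}$ to (4) for $v'$ at $p_v$ gives

$$\sum_j8^{-j}\|p_v^j-p_{v'}^j\|_1^2\le104\lambda\varepsilon.$$

Put $y=y^J(p_v)$ and $y'=y^J(p_{v'})$. Since $4^{-j}=2^{-j/2}8^{-j/2}$, Cauchy–Schwarz gives

$$\|y-y'\|_1\le96\sum_j4^{-j}\|p_v^j-p_{v'}^j\|_1\le96\sqrt{104\lambda\varepsilon}.$$

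We bound the effect of the final clipping in two ways. Both use the fact that varying $\theta$ moves all coordinates in the same direction, so the $\ell_1$ distance moved equals the change in the sum.

First, clip $y$ with $\theta=0$ and then adjust $\theta$. By Lemma 5,

$$\|\Phi^{\rm eff}(v)-y\|_1\le2V_v(y;(\ell,u))\le6/d,$$

and the same holds for $v'$.

Second, let $\theta$ be the shift used for $v$, and let $w=\operatorname{clip}(y'+\theta\mathbf 1;\ell(v'),u(v'))$. Each clipping endpoint moves by at most $2\varepsilon$, so $\|w-\Phi^{\rm eff}(v)\|_1\le\|y-y'\|_1+2d\varepsilon$. Moreover,

$$\|\Phi^{\rm eff}(v')-w\|_1=|\rho(v')-w([d])|\le2\varepsilon+\|w-\Phi^{\rm eff}(v)\|_1.$$

Combining the two bounds, we get

$$\|\Phi^{\rm eff}(v)-\Phi^{\rm eff}(v')\|_1\le2\|y-y'\|_1+\min\{12/d,\ 6d\varepsilon\}\le192\sqrt{104\lambda\varepsilon}+9\sqrt\varepsilon.$$

This is at most $C\sqrt{\varepsilon\log d}$. Finally, $\|y\|_1\le16$, so $\|\Phi^{\rm eff}(v)\|_1\le22$ and the modulus never exceeds $44$. ∎

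### D.2 Lower bounds

We construct games $v^z$ indexed by the vertices $z\in\{\pm1\}^n$ of an auxiliary cube. Adjacent vertices will have nearby games, but the axioms will force the attributions to track $z$. Give feature $i$ a sign vector $\sigma^i\in\{\pm1\}^n$, and put $h_i(z)=\langle\sigma^i,z\rangle$.

**Lemma 6.** *Suppose that $\psi:\{\pm1\}^n\to\mathbb R^d$ satisfies $\|\psi(z)-\psi(z')\|_1\le\delta$ for all adjacent $z,z'$. Then, for uniform $z$,*

$$\mathbb E\sum_i\psi_i(z)h_i(z)\le n\delta/2.$$

*Proof.* Let $z^{(k)}$ be $z$ with coordinate $k$ flipped. The left side equals

$$\frac12\sum_{k=1}^n\mathbb E\Big[z_k\sum_i\sigma_k^i\big(\psi_i(z)-\psi_i(z^{(k)})\big)\Big],$$

and each expectation is at most $\delta$. ∎

We choose the $\sigma^i$ independently and uniformly. Fix a path $z_0,\dots,z_t$ of adjacent vertices, with repetitions allowed. Since $\|z_s-z_{s'}\|_2^2\le4|s-s'|$, Hoeffding's inequality gives

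$$\mathbb P\big(|h_i(z_s)-h_i(z_{s'})|\ge r\big)\le2e^{-r^2/(8|s-s'|)}.$$

Dudley's tail inequality [23, Theorem 8.1.6] bounds the oscillation of such a process by $C(\mathcal I+w\operatorname{diam})$ with probability at least $1-2e^{-w^2}$. Here $\mathcal I$ is the entropy integral of the index set. For $\{0,\dots,t\}$ with the metric $\sqrt{|s-s'|}$, both $\mathcal I$ and the diameter are $O(\sqrt t)$. Hence

$$\mathbb P\Big(\max_{s\le t}|h_i(z_s)-h_i(z_0)|\ge r\Big)\le2e^{-c_0r^2/t}.\tag{7}$$

We also use the trivial bound $\omega_\Phi(\varepsilon)\ge\varepsilon$. It follows from boundedness by comparing the games $0$ and $\varepsilon\,\mathbb I\{1\in S\}$.

**Proof of Theorem 2(a).** Let $\varepsilon_0=4\log(2d)/d$. If $\varepsilon_0>1$, then $d$ is bounded and the trivial bound suffices. Otherwise, it is enough to show that $\omega_\Phi(\varepsilon)\ge c\sqrt\varepsilon$ for $\varepsilon_0\le\varepsilon\le1$. Indeed, subdividing a segment between two games gives $\omega_\Phi(\varepsilon_0)\le\lceil\varepsilon_0/\varepsilon\rceil\,\omega_\Phi(\varepsilon)$, which handles smaller $\varepsilon$.

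Set $n=\lceil1/\varepsilon\rceil$. Then $n\le d/(2\log(2d))$, so $(2n)^n<e^d$. Let $s_i(z)=\operatorname{sign}h_i(z)$ if $|h_i(z)|\ge\sqrt n/4$, and let $s_i(z)=0$ otherwise. Along a path, let $N_i$ count the sign changes of $s_i$ after zeros are deleted.

*Choosing the sign vectors.* Fix a path of length $n$ and an integer $1\le m\le n$. If $N_i\ge m$, then $h_i$ changes by at least $\sqrt n/2$ over some time interval of length at most $n/m$. Every such interval lies in one of at most $m$ fixed windows, which start at multiples of $\lceil n/m\rceil$ and have length at most $2\lceil n/m\rceil\le4n/m$. In that window, $h_i$ departs from its initial value by at least $\sqrt n/4$. By (7),

$$\mathbb P(N_i\ge m)\le2m\,e^{-c_0m/64}.$$

Thus $\mathbb E\,e^{c_1N_i}\le2$ for a small enough $c_1$. By independence, $\mathbb P(\sum_iN_i\ge2d/c_1)\le(2/e^2)^d\le e^{-d}$. There are $(2n)^n<e^d$ paths of length $n$. We can therefore fix sign vectors for which every such path has $\sum_iN_i\le2d/c_1$.

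Let $C_1=1+2/c_1$. Split an arbitrary path of length $t$ into at most $1+t/n$ blocks of length at most $n$. The quantity $N_i+1$ is subadditive over blocks, so

$$\sum_i(N_i+1)\le C_1d\,(1+t/n).\tag{8}$$

*Defining the games.* Let $\alpha=1/(C_1d)$. Consider walks on pairs $(z,S)$ with the following moves.

- Move $z$ to an adjacent vertex, with reward $-1/n$.
- If $s_i(z)\ne0$ and $i\notin S$, add $i$ to $S$, with reward $-\alpha s_i(z)$.
- If $s_i(z)\ne0$ and $i\in S$, remove $i$ from $S$, with reward $\alpha s_i(z)$.

Let $v_S^z$ be the supremum of the total reward over finite walks from $(z,S)$, including the empty walk.

Additions and removals of feature $i$ alternate. They therefore earn at most $\alpha$ in total during any stretch in which the nonzero values of $s_i$ agree. By (8), a walk that moves $z$ exactly $t$ times earns at most $\alpha\sum_i(N_i+1)-t/n\le1$. Hence $v^z\in\mathcal V$.

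Prepending a move to a walk shows that $\|v^z-v^{z'}\|_\infty\le1/n\le\varepsilon$ for adjacent $z,z'$. Prepending an addition or a removal likewise shows that

$$v^z_{S\cup\{i\}}-v^z_S=\alpha s_i(z)\qquad\text{whenever }s_i(z)\ne0\text{ and }i\notin S.$$

*Applying the axiom.* Boundedness forces $\Phi_i(v^z)=\alpha s_i(z)$ whenever $s_i(z)\ne0$. Let $\psi_i(z)=\operatorname{clip}(\Phi_i(v^z);-\alpha,\alpha)$. Whether or not $s_i(z)$ vanishes, we have

$$\psi_i(z)h_i(z)\ge\alpha\big(|h_i(z)|-\sqrt n/2\big).$$

Clipping does not increase distances, so Lemma 6 applies with $\delta=\omega_\Phi(\varepsilon)$. Together with Khinchin's inequality, it gives

$$\frac n2\,\omega_\Phi(\varepsilon)\ge\alpha d\Big(\sqrt{n/2}-\frac{\sqrt n}2\Big)\ge\frac{\sqrt n}{5C_1}.$$

Since $n\le2/\varepsilon$, the result follows. ∎

**Proof of Theorem 2(b).** By the trivial bound, we may assume that $d$ exceeds a large absolute constant. Since $\omega_\Phi$ is nondecreasing, we may also assume that $\varepsilon\le1/\log d$. Set $n=2\lceil1/\varepsilon\rceil$, so that $\log d\le n\le4d^{0.9}$.

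We use the usual lower bound on binomial tails, a consequence of Stirling's formula. If $A$ is a sum of $n/2$ independent uniform signs and $1\le\tau\le\sqrt n/16$, then

$$\mathbb P(A\ge2\tau\sqrt n)\ge e^{-C_2\tau^2}.$$

Set $\tau=c_2\sqrt{\log d}$, where $c_2\le1/16$ and $C_2c_2^2\le0.05$. Call feature $i$ *active* at $z$ if $h_i(z)\ge\tau\sqrt n$.

*Choosing the sign vectors.* Fix a path of length $n/2$, and a set $I$ of $n/2$ coordinates containing all those that it flips. The contribution to $h_i$ from outside $I$ is constant along the path. It is at least $2\tau\sqrt n$ with probability at least $d^{-0.05}$.

The contribution from $I$ is independent of this. Since $\tau$ is large, Hoeffding's inequality at the starting vertex and (7) show that it stays above $-\tau\sqrt n$ along the entire path with probability at least $1/2$.

Each feature is thus active throughout the path with probability at least $d^{-0.05}/2$, independently of the others. The probability that some path has no such feature is at most

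$$(2n)^n\exp(-d^{0.95}/2)<1.$$

Fix sign vectors for which every path of length at most $n/2$ has a feature that is active throughout.

*Defining the games.* Let $\operatorname{len}_z(S)$ be the shortest length of a path from $z$ along which every feature in $S$ is inactive at least once. It is infinite if there is no such path. Define

$$v_S^z=\min\{1,\ 2\operatorname{len}_z(S)/n\}.$$

This game is monotone, with $v^z_\emptyset=0$ and $v^z_{[d]}=1$. A feature that is inactive at $z$ has all marginal contributions equal to zero. Prepending an edge to a path shows that $\|v^z-v^{z'}\|_\infty\le2/n\le\varepsilon$ for adjacent $z,z'$.

*Applying the axioms.* Boundedness and efficiency make $\Phi(v^z)$ a probability vector supported on the features active at $z$. Hence $\sum_i\Phi_i(v^z)h_i(z)\ge\tau\sqrt n$ for every $z$. Lemma 6 and $n\le4/\varepsilon$ give

$$\omega_\Phi(\varepsilon)\ge2\tau/\sqrt n\ge c_2\sqrt{\varepsilon\log d}.\qquad∎$$

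### D.3 Model evaluations

**Proof of Theorem 3(a).** Let $\sigma\in\{\pm1\}^d$ be uniform, and define

$$v^0_S=\frac{|S|}{2d},\qquad v^\sigma_S=\frac{|S|+\sigma(S)}{2d},\qquad w^\sigma=\operatorname{clip}(v^0;\ v^\sigma-\varepsilon,\ v^\sigma+\varepsilon).$$

All three games are monotone and belong to $\mathcal V$. The first two are additive, so boundedness gives $\|\Phi(v^\sigma)-\Phi(v^0)\|_1=1/2$. Since $\|w^\sigma-v^\sigma\|_\infty\le\varepsilon$, stability gives $\|\Phi(w^\sigma)-\Phi(v^0)\|_1\ge1/4$.

Run a $K$-query estimator on $v^0$ and $w^\sigma$ with the same random choices. With probability at least $1/3$ both runs succeed, and their outputs then differ.

The runs can differ only if the run on $v^0$ queries a set with $|\sigma(S)|>2\varepsilon d$. That run is independent of $\sigma$. By Hoeffding's inequality, this event has probability at most $2Ke^{-2\varepsilon^2d}$. Hence $K\ge\frac16e^{2\varepsilon^2d}$. ∎

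**Proof of Theorem 3(b).** *Rescaling.* For a game with range $R=\max v-\min v>0$, put $\tilde\Phi(v)=R\,\Phi^{\rm eff}((v-\min v)/R)$. Put $\tilde\Phi(v)=0$ if $R=0$. This technique satisfies all three axioms.

Suppose that $\|v-v'\|_\infty\le\delta$, with ranges $R\ge R'$. Then $R-R'\le\min\{2\delta,R\}$. If $R'>0$, the normalized games differ by at most $4\delta/R$. Theorem 1(b) and the bound $\|\Phi^{\rm eff}\|_1\le22$ give

$$\|\tilde\Phi(v)-\tilde\Phi(v')\|_1\le C_3\sqrt{R\,\delta\log d}.\tag{9}$$

If $R'=0$, the bound $\|\Phi^{\rm eff}\|_1\le22$ alone gives (9).

*Construction.* Let $m=\lfloor c/(\varepsilon\log d)\rfloor\ge1$, and let $t_k=\sin^2(\pi k/(2m))$ for $0\le k\le m$. For $1\le k\le m$, let $X_{k,S}$ contain each feature independently, with probability $t_k$ for features in $S$ and $t_{k-1}$ for the others. Define

$$v^k_S=\mathbb E\,v_{X_{k,S}},\qquad\Phi(v)=\sum_{k=1}^m\tilde\Phi(v^k).$$

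Every marginal contribution of $i$ in $v^k$ is $t_k-t_{k-1}$ times an average of its marginal contributions in $v$. This gives boundedness. Efficiency follows because $\sum_k\rho(v^k)$ telescopes to $\rho(v)$. Symmetry is inherited from $\tilde\Phi$.

*Stability.* If $v$ is monotone, then $v^k$ is monotone with range $\rho(v^k)$, and these ranges sum to at most $1$. For monotone $v,v'$ at distance at most $\varepsilon$, (9) and Cauchy–Schwarz give

$$\|\Phi(v)-\Phi(v')\|_1\le C_3\sqrt{2m\varepsilon\log d}\le1/4,$$

provided that $c$ is small enough.

*Estimation.* By (9), it suffices to estimate all entries of all $v^k$ within $\delta=(100C_3^2m^2\log d)^{-1}$, and to clip the estimates to $[0,1]$.

Let $\bar t=(t_{k-1}+t_k)/2$, and query random sets that contain each feature independently with probability $\bar t$. Multiplying a queried value by the likelihood ratio of $X_{k,S}$ gives an unbiased estimate of $v^k_S$. The same samples serve for every $S$.

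Since sine and cosine are $1$-Lipschitz, $(t_k-t_{k-1})^2\le(\pi/m)^2\min\{\bar t,1-\bar t\}$. The second moment of each estimate is therefore at most

$$\Big(1+\frac{(t_k-t_{k-1})^2}{4\bar t(1-\bar t)}\Big)^d\le e^{5d/m^2}.$$

By Chebyshev's inequality, the mean of $\lceil4\delta^{-2}e^{5d/m^2}\rceil$ samples is within $\delta$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, medians of $O(d+\log m)$ such means are accurate for all $m2^d$ entries with probability at least $2/3$. Since $m\ge c/(2\varepsilon\log d)$, the total number of queries is at most $(d/\varepsilon)^C\exp(C\varepsilon^2d\log^2d)$. ∎
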